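# THE NUMBER OF LINEAR PROGRAMS NEEDED FOR STATIONARY POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that an affine function $f$ on $R^n$ is given explicitly, while a polytope $\Omega$ can be examined only by minimizing linear functions over it. We ask how many such linear programs must be solved to find $x\in\Omega$ with $f(x)\cdot(x-x')\le\varepsilon$ for all $x'\in\Omega$, all other computation being free. For normalized data and every fixed $n\ge5$ the answer is $\varepsilon^{-(n-2)/2+o(1)}$, for deterministic and randomized algorithms alike. The lower bound needs no complexity assumption, and holds even if each linear program also reports the dual cone of its optimum vertex.

## 1. Introduction

Let $\Omega$ be a polytope in the unit ball of $R^n$ and let $f(x)=Dx+c$ with $\|D\|\le1$ and $\|c\|\le1$. We call $x\in\Omega$ an *$\varepsilon$-stationary point* if

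$$\operatorname{gap}(x)=\max_{x'\in\Omega}f(x)\cdot(x-x')\le\varepsilon.\tag{1.1}$$

Yamamoto [16] showed how to find an exact stationary point, for an arbitrary matrix $D$, without knowing the faces of $\Omega$ beforehand. His algorithm generates vertices by linear programming as its path needs them, and he proved that it is finite. This raises the question of how much of $\Omega$ an algorithm of this kind has to generate.

For special matrices little is needed. A number of linear programs of order $\varepsilon^{-2}$ suffices in every dimension when $f$ is monotone (Juditsky and Nemirovski [11]) or $D$ is symmetric (Lacoste-Julien [12]). Lower bounds for convex minimization with a linear programming oracle, such as Pokutta's [13], therefore have bounded exponents. For general $D$ one can apply Yamamoto's algorithm to an inner approximation of all of $\Omega$, for which $O(\varepsilon^{-(n-1)/2})$ vertices suffice (Bronshtein and Ivanov [3]; see also Dudley [7]).

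The opposite situation, with a known domain and an unknown nonlinear function, was settled by Hirsch, Papadimitriou and Vavasis [10], Chen and Deng [5] and Chen and Teng [6]. Hardness results for explicitly given problems, such as that of Fearnley et al. [8], give running time bounds only under complexity assumptions. We know of no earlier lower bound for a known affine function on an unknown polytope whose exponent grows with $n$.

In this paper we determine the exponent. For fixed $n\ge3$ we give a deterministic algorithm that solves

$$O\big(\varepsilon^{-(n-2)/2}\log(1/\varepsilon)\big)\tag{1.2}$$

linear programs. For fixed $n\ge5$ we prove that every algorithm, even a randomized one, must in the worst case solve at least

$$\varepsilon^{-(n-2)/2}\exp\big(-O(\sqrt{\log(1/\varepsilon)})\big).\tag{1.3}$$

Thus the best method saves only a factor of about $\varepsilon^{-1/2}$ over approximating the whole polytope.

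As in [10], the lower bound comes from hiding a long path. The difficulty is that a convex set can hide only a gradient. On the boundary of $\Omega$, stationarity becomes an equation $\nabla H+\Lambda=0$ in which $H$ is unknown but the linear field $\Lambda$ is known. The curl of $\Lambda$ must be nonzero, since symmetric problems are easy. Yet the total field must be very small along every place where the path may run. By Stokes' theorem this fails for two long parallel curves with flux between them, and we need curves that nearly fill the boundary. We cancel the flux by twisting the curves around one another at every scale, as in the litz wire of electrical engineering. The closest mathematical precedent we know is Balogh's construction [2] of functions whose Lipschitz gradient is prescribed on a set of almost full dimension.

Section 2 fixes the model and quotes two theorems. Section 3 proves (1.2). Section 4 constructs the twisted curves, Section 5 turns them into a vector field, and Section 6 proves (1.3). Section 7 contains remarks.

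## 2. The Oracle Model and Two Basic Theorems

The dimension $n$ is fixed, and constants in $O(\cdot)$ depend only on $n$. An algorithm knows $D$, $c$ and $\varepsilon$. In a *call* it submits $q\in R^n$ and receives a vertex of $\Omega$ minimizing $q\cdot x$. It must work whichever optimum vertex is returned. A *strong call* also returns the dual cone of that vertex, or equivalently the set of all $q$ for which the vertex is optimum. Only calls are counted.

The first theorem is the guarantee of the center of gravity method (see [4, Section 2.1]).

**Theorem 2.1.** Let $Y\subset R^n$ be a ball and $0<\eta<C/2$. There is a deterministic method which, for any convex $\Psi$ with $|\Psi|\le C$ on $Y$, asks for the value and an arbitrary subgradient at $O(\log(C/\eta))$ points, one of which satisfies $\Psi(y)\le\min_Y\Psi+\eta$.

The second is Glaeser's form [9] of Whitney's extension theorem (see also [1]).

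**Theorem 2.2.** Let $E\subseteq R^3$ be closed, and let $h:E\to R$ and $h':E\to R^3$ satisfy

$$\|h'(P')-h'(P)\|\le L\|P'-P\|,\qquad |h(P')-h(P)-h'(P)\cdot(P'-P)|\le L\|P'-P\|^2$$

for all $P,P'\in E$. Then $h$ extends to a function on $R^3$ whose gradient is $O(L)$-Lipschitz and equals $h'$ on $E$.

## 3. The Algorithm

The algorithm combines bisection by degree, as in [5], with the second order estimate behind [3, 7]. Let $P(z)$ be the point of $\Omega$ nearest to $z$, and let $Z$ be the boundary of $[-2,2]^n$.

**Lemma 3.1.** For $z\in Z$ and $0<\eta<1/2$, a point $x\in\Omega$ with $\|x-P(z)\|\le\eta$ can be found with $O(\log(1/\eta))$ calls.

*proof.* The convex function

$$\Psi_\Omega(y)=\max_{x\in\Omega}y\cdot(x-z)+\|y\|^2/2$$

has minimum $-\operatorname{dist}(z,\Omega)^2/2$, attained in the ball of radius $2\sqrt n+1$. One call gives its value and a subgradient. Apply Theorem 2.1 with accuracy $\eta^2/2$, and let $\Omega'$ be the convex hull of the vertices returned.

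All the answers are also correct for $\Psi_{\Omega'}$. Hence some queried $y$ satisfies

$$-\operatorname{dist}(z,\Omega)^2/2\le\Psi_\Omega(y)=\Psi_{\Omega'}(y)\le-\operatorname{dist}(z,\Omega')^2/2+\eta^2/2 .$$

The point $x$ of $\Omega'$ nearest to $z$ then has $\|x-P(z)\|^2\le\|x-z\|^2-\|P(z)-z\|^2\le\eta^2$. //

Divide $Z$ into cubes of side $\delta$, a negative power of 2, and triangulate it without new vertices. At a grid point $z$ let $x(z)$ be given by Lemma 3.1 with $\eta=\delta^2$. It is computed when first needed, and at grid points never needed we take $x(z)=P(z)$. Extend $x(\cdot)$ linearly over each simplex and put $y(z)=z-x(z)$.

**Lemma 3.2.** For all $z\in Z$ and $x'\in\Omega$ we have $y(z)\cdot(x'-x(z))\le O(\delta^2)$.

*proof.* At grid points this follows from $(z-P(z))\cdot(x'-P(z))\le0$. If $z=\sum\lambda_iz^i$ in a simplex, then with the obvious abbreviations

$$y\cdot(x'-x)=\sum\lambda_i\,y^i\cdot(x'-x^i)+\sum\lambda_i\,(y^i-y)\cdot(x^i-x).$$

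Since $P$ is nonexpansive, both factors in each term of the last sum are $O(\delta)$. //

**Theorem 3.3.** An $\varepsilon$-stationary point can be found deterministically with $O(\varepsilon^{-(n-2)/2}\log(1/\varepsilon))$ calls if $n\ge3$, and with $O(\log^2(1/\varepsilon))$ calls if $n=2$.

*proof.* Obtain a vertex $x^0$ by one call. For $z\in Z$ and $0\le r\le3$ define

$$G(rz)=\begin{cases}f((1-r)x^0+r\,x(z))&\text{if }r\le1,\\ f(x(z))+3(r-1)y(z)&\text{if }1\le r\le2,\\ (3-r)G(2z)+(r-2)z&\text{if }r\ge2.\end{cases}$$

This map is continuous on $[-6,6]^n$, and has degree one because $G(3z)=z$.

We have $z\cdot y(z)\ge\|z\|$ and $\|f\|\le2$ on $\Omega$. Thus $z\cdot G(rz)>0$ for $r\ge2$. A zero of $G$ with $r\le1$ gives a zero of $f$ in $\Omega$. A zero with $1\le r\le2$ gives $\operatorname{gap}(x(z))=O(\delta^2)$ by Lemma 3.2. With a suitable $\delta$ of order $\sqrt\varepsilon$, it therefore suffices to find a zero of $G$.

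For an $(n-1)$-cube $Q\subset Z$ made of grid cubes, let $\hat Q=\{rz:z\in Q,\ 0\le r\le3\}$. The restriction of $G$ to the boundary of $\hat Q$ is determined by $x(\cdot)$ at the grid points on the relative boundary of $Q$. These values therefore reveal either a zero or the degree of $G$ on $\hat Q$.

Start with the $2n$ facets of $Z$. Unless a zero is revealed, choose a cube of nonzero degree, split it into $2^{n-1}$ equal cubes and repeat. When a single grid cube $Q$ remains, $G$ is known on all of $\hat Q$ and has a zero there.

The $i$-th step uses $O((2^{-i}/\delta)^{n-2})$ grid points. The total is $O(\delta^{-(n-2)})$ for $n\ge3$ and $O(\log(1/\delta))$ for $n=2$. Each point costs $O(\log(1/\delta))$ calls. //

## 4. A Hidden Permutation and Its Twisted Cable

From here to the end of Section 6 let $n\ge5$. Let $J$ be a large integer and put

$$K=2^J,\qquad M=K^J.$$

We write $A\lesssim B$ if $A\le K^{O(1)}B$. In particular $J\lesssim1$ and $1000^J\lesssim1$.

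A *site* is a string of $J+1$ *plane digits*, with $K^2$ values each, and $(n-4)J$ *linear digits*, with $K$ values each. Let $k$ be the number of digits, $N\ge M^{n-2}$ the number of sites, and $o$ the site whose digits are all zero.

Let $\pi$ be a permutation of the sites and put $a^*=\pi^{-1}(o)$. For each $a\ne a^*$ a *traveler* goes from $a$ to $b=\pi(a)$ by correcting one digit at a time, as in [14]. At stage $i=0,\dots,k$ it is at the site $(b_1,\dots,b_i,a_{i+1},\dots,a_k)$.

A *question* names a stage and a site. Its answer lists the origins and destinations of the travelers there. We call $\pi$ *light* if no answer lists more than $K$ travelers.

**Lemma 4.1.** Let $\pi$ be uniformly random and $J$ large. Then $\pi$ is light with probability at least $0.9$. For a deterministic procedure asking at most $N/(8K)$ questions, the probability that $\pi$ is light and the procedure outputs $a^*$ is at most $0.1$.

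*proof.* The pairs $(a,b)$ whose route passes a given site at a given stage form a rectangle $U\times V$ with $|U||V|=N$. It contains $K$ or more pairs $(a,\pi(a))$ with probability at most

$$\binom{|U|}{K}(|V|/N)^K\le1/K!.$$

There are $(k+1)N=2^{O(J^2)}$ rectangles, which proves the first claim.

Let the procedure finish by asking about its output $\hat a$ at stage 0. This rectangle consists of all pairs $(\hat a,b)$. There are now at most $T=N/(8K)+1$ questions. Call a site $a$ *heavy* once the rectangles asked so far cover more than $N/4$ pairs $(a,b)$. At most $4T$ sites become heavy in any run.

Suppose $\pi$ is light and the output is $a^*$, so that $a^*$ becomes heavy. Consider the questions strictly before the one that makes it heavy. For at least $N-1-KT-N/4\ge N/2$ sites $a\ne a^*$, none of their rectangles contains $(a,\pi(a))$ or $(a^*,\pi(a))$.

For such an $a$, exchange the values of $\pi$ at $a$ and $a^*$ to get $\pi'$. These questions have the same answers under $\pi'$, so the next question is also the same. Hence the site $a^*$ becomes heavy in the run on $\pi'$. This site and $\pi'$ together determine $(\pi,a)$. The number of permutations $\pi$ under consideration is therefore at most $N!\cdot4T/(N/2)$, and $8T/N\le0.1$. //

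We now realize the travelers as moving points. The basic motion is the following.

**Lemma 4.2.** Let $m\ge2$ be an integer, let $S$ be a set of points of the plane with integer coordinates and norm at most $m$, and let $\sigma$ be a permutation of $S$. There are smooth curves $p_a:[0,1]\to R^2$ from $a\in S$ to $\sigma(a)$, constant near both ends, with first and second derivatives bounded by $m^{O(1)}$, such that

$$\|p_a\|\le5m,\qquad\|p_a-p_b\|\ge1/4\quad(a\ne b),\qquad\int_0^1p_a=0.\tag{4.1}$$

*proof.* Carry the points one at a time from $a$ to $a+(3m,0)$, and then one at a time to $\sigma(a)$. Each trip consists of a step $(1/2,1/2)$, a horizontal leg, a vertical leg and a step $(-1/2,-1/2)$, with a smooth stop after each. The moving point stays at distance at least $1/2$ from the others. Do all this within time $1/(200m)$, so that the integral $I_a$ of $p_a$ so far has norm at most $1/40$.

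In the remaining time rotate the configuration about the origin by two identically timed half turns. Their integrals cancel. During the rotation add to $p_a$ the vector $-I_a$ times a fixed smooth bump of integral 1 and height at most 4. This displaces each point by at most $1/10$ and makes its total integral zero. //

We call this motion a *move*. The *idle move* consists of the two half turns alone, and it fixes the origin. A move *at spacing $r$* is $r\,p_a(t/r)$, and it lasts time $r$.

Write points of $R^{n-2}$ as $(s,w)$ with $w=(w_1,\dots,w_{n-3})$. We call $s$ the height and $(w_1,w_2)$ the plane part.

**Positions of the sites.** Assign the plane digits to *levels* $0,\dots,J$. Identify the values of the digit at level $j$ with the points of $S_j$, zero corresponding to the origin, where

$$S_0=\{0\}\times\{0,\dots,K^2-1\},\qquad S_j=\{0,\dots,K-1\}^2\quad(j\ge1).$$

Put $r_0=1000$, $r_1=1000K^2r_0$ and $r_{j+1}=1000Kr_j$ for $j\ge1$. Then $M\le r_J\le r_{J+1}\lesssim M$. At rest, the plane part of a site is the sum over $j$ of $r_j$ times its point of $S_j$.

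The linear digits, in groups of $J$, form $n-4$ integers in $[0,M)$. Multiplied by $1000K$, they give the coordinates $s,w_3,\dots,w_{n-3}$. Each site carries *berths* $0,\dots,2K$, with berth $i$ lying $100i$ below it.

**Particles.** Let $\pi$ be light. A *resident* occupies berth 0 of each site other than $o$. At even stages the travelers at a site occupy berths $1,2,\dots$, and at odd stages berths $K+1,K+2,\dots$, in the lexicographic order of their origins. At first we also put a traveler in berth 1 of $a^*$. Residents and travelers are called *particles*.

**Schedule.** Time starts at 0 and is divided into *rounds* of length $r_J$. Unless stated otherwise, level 0 stands still and each level $j\ge1$ repeats the idle move of $S_j$ at spacing $r_j$. The plane part of a site is always the sum of the positions of its levels, and its berths and particles go with it. The rounds are as follows.

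1. *Birth round.* At each site other than $o$, the two particles stay together at the midpoint of berths 0 and 1 for half the round. They then separate symmetrically to their berths.
2. *Loss round.* All particles stay in their berths. At the end, the traveler at $a^*$ is removed.
3. *Phases $1,\dots,k$.* Phase $i$, described below, takes the travelers from stage $i-1$ to stage $i$.
4. *Last round.* Every site other than $o$ now has one resident and one traveler. They move symmetrically to their midpoint in the first half of the round and stay there.

A phase for a linear digit or the digit at level 0 is a single *transfer round*. The *type* of a traveler consists of its old digit, new digit, old berth and new berth. Divide the round into equal slots, one for each of the at most $K^6$ types. In its slot a traveler makes five smooth straight motions relative to the sites:

- it increases $w_2$ by 500;
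- it rises to height 100 above its site;
- it makes the translation that changes the digit;
- it descends to the height of its new berth;
- it decreases $w_2$ by 500.

A digit at a higher level is first brought to level 0 by *exchange rounds*, then corrected by a transfer round, and then taken back by exchange rounds. In an exchange round two adjacent levels $j$ and $j+1$ are treated as one level, with point set $S_j+(r_{j+1}/r_j)S_{j+1}$ and spacing $r_j$. This level makes the move that exchanges the two digits, and then idle moves until the round ends.

A *track* is the plane part $\gamma=(\gamma_1,\gamma_2)$ of the curve of some particle for some light $\pi$. We extend tracks to all real times by letting an absent particle stay with its site, and letting levels $1,\dots,J$ idle before and after the schedule. The set of all tracks does not depend on $\pi$. Put

$$I_\gamma(t)=\int_0^t\gamma_1 .$$

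**Lemma 4.3.**

(a) The total duration and all coordinates are $\lesssim M$ in absolute value. All velocities and accelerations are $\lesssim1$.

(b) Two particles are always at distance at least 100, except for the pair at one site in the birth and last rounds. In each phase the same holds for any two possible travelers of the same type that start from different sites.

(c) For any tracks $\gamma,\gamma'$ and any time $t$, either $\gamma_1(t)=\gamma'_1(t)$ and $I_\gamma(t)=I_{\gamma'}(t)$, or

$$\|\gamma(t)-\gamma'(t)\|\ge200\quad\text{and}\quad|I_\gamma(t)-I_{\gamma'}(t)|\lesssim\|\gamma(t)-\gamma'(t)\|^2.\tag{4.2}$$

Moreover $|I_\gamma(t)|\lesssim M^2$.

*proof.* There are $O(J^2)$ rounds, and every move has $m\lesssim1$. In a transfer round a distance $\lesssim M$ is covered in time at least $M/K^6$. This gives (a).

Consider a single or combined level, and let $r'$ be the spacing of the level above it, with $r'=r_{J+1}$ at the top. At rest its points lie within $r'/500$ of the origin. By (4.1) they always lie within $r'/100$. The same bound holds for level 0 together with the plane displacements of a transfer round. Thus the levels below a level of spacing $r$ together displace a particle by at most $r/90$.

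Every completed move has integral zero. Level 0 contributes nothing to $\gamma_1$ unless it is combined with level 1. So $I_\gamma(t)$ is a sum, over the levels that are making moves, of the integral since the start of the current move. The term of a level of spacing $r$ depends only on the digit or digits at that level, and is $\lesssim r^2$ in absolute value. In particular $|I_\gamma|\lesssim M^2$.

If two tracks agree at all these levels, the first alternative of (c) holds. Otherwise let $r$ be the spacing of the highest such level at which they differ. Their distance is at least $r/4-2r/90\ge r/5\ge200$, and their integrals differ by $\lesssim r^2$. This proves (c).

For (b) it remains to consider particles that agree at all levels making moves. Their sites move together, and different berths are at least 100 apart. Travelers of the same type undergo the same displacement at the same time. During its three middle motions a traveler is either 500 away from all berths in $w_2$, or at least 100 away from them in height. During the first and last motions it stays at least 100 away from every berth but the one it leaves or enters. That new berth is empty because even and odd stages use different berths. In the birth and last rounds each pair stays between berths of its own site. //

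**Lemma 4.4.** There is a function $h(t,w_1,w_2)$, independent of $\pi$, such that

$$h=-I_\gamma(t),\qquad\nabla h=(-\gamma_1(t),0,0)\tag{4.3}$$

whenever $(w_1,w_2)$ is within distance 30 of $\gamma(t)$ for a track $\gamma$. It satisfies $|h|\lesssim M^2$ and $\|\nabla h\|\lesssim M$, and $\nabla h$ has Lipschitz constant $\lesssim1$.

*proof.* By Lemma 4.3(c), the data (4.3) are well defined on the closed set in question. Take a point at time $t$ near $\gamma$ and a point at time $t'$ near $\gamma'$, and let $\Delta$ be their distance. Then

$$\|\gamma(t')-\gamma'(t')\|\le60+K^{O(1)}\Delta .$$

If (4.2) holds at time $t'$, the left side is at least 200 and hence is $\lesssim\Delta$. So under either alternative

$$|\gamma_1(t')-\gamma_1'(t')|\lesssim\Delta,\qquad|I_\gamma(t')-I_{\gamma'}(t')|\lesssim\Delta^2 .$$

The velocity bound gives

$$|\gamma_1(t')-\gamma_1(t)|\lesssim\Delta,\qquad|I_\gamma(t')-I_\gamma(t)-\gamma_1(t)(t'-t)|\lesssim\Delta^2 .$$

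Hence Theorem 2.2 applies with $L\lesssim1$.

Every time slice contains a data point. So the extension has $|h|\lesssim M^2$ and $\|\nabla h\|\lesssim M$ where $\|(w_1,w_2)\|\le2r_{J+1}$. Multiply it by a cutoff in $(w_1,w_2)$ that falls from 1 to 0 between the radii $r_{J+1}$ and $2r_{J+1}$. //

## 5. Basic Model of the Lower Bound

We work in $R^{n-1}$ with coordinates $u=(t,s,w)$. Let $e_t$ and $e_1$ be the unit vectors of $t$ and $w_1$.

Choose an integer $R$ with $M\le R\lesssim M$, independent of $\pi$, such that $|h|\le R^2$, $\|\nabla h\|\le R$, the schedule lasts at most $R$, and all particles stay within $R/2$ of the origin. Translate the construction of Section 4, including $h$, by $4R$ in time and $2R$ in height. Our domain is the box

$$X=[0,6R]\times[0,4R]\times[-7R,7R]^{n-3}.$$

Prolong the traveler starting at $o$ backward in time along $w=0$. Its height equals $t$ for $t\le R$, and then increases smoothly, with bounded first and second derivatives, to reach its berth before $t=4R$. We call this traveler the *source*.

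We attach a function, called a *well*, to each particle. Fix a smooth $\varphi\ge0$ supported in $[-20,20]$, with $\varphi'\ge5$ on $[-1,1]$ and $\varphi'\ge-1$ everywhere. Put

$$\beta(\xi)=\max(0,1-\|\xi\|^2)^2\qquad(\xi\in R^{n-3}).$$

Let $\nu(s)=s^2+1/4$ for $|s|\le1/2$, and $\nu(s)=|s|$ otherwise. Every well has the form

$$A(t)\,\Phi(t,s)\,\beta\big(w-\bar w(t)-\psi(t,s)e_1\big),\qquad0\le A\le1.\tag{5.1}$$

For a single particle at $(\bar s(t),\bar w(t))$ we take

$$\Phi=\varphi(s-\bar s),\qquad\psi=\pm(s-\bar s),$$

with the plus sign for a resident and the minus sign for a traveler. Here $A=1$, with one exception. The amplitude $A$ of the traveler at $a^*$ falls from 1 to 0 during the loss round, and during that round we call its well the *fading well*.

In the birth and last rounds, the pair at $(\bar s\pm d(t),\bar w(t))$ shares one well, with

$$\Phi=\varphi(s-\bar s-d)+\varphi(s-\bar s+d),\qquad\psi=\nu(s-\bar s)-d.$$

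While $d=0$, its amplitude rises from 0 to 1 in the birth round and falls from 1 to 0 in the last round. Otherwise $A=1$. For $d\ge21$ this well is exactly the sum of the two single wells, since the resident is the upper particle. All changes of $A$ and $d$ are smooth, with first and second derivatives $\lesssim1$, and stop near the ends of their rounds.

The definitions give the following property.

(5.2) In any well other than the fading well, $|\psi|<1/4$ implies $A=1$ and $\partial_s\Phi\ge4$.

Indeed, for a shared well $d=0$ gives $\psi\ge1/4$, while $|\psi|<1/4$ gives $\big||s-\bar s|-d\big|<1/2$.

At each time a well is supported within distance 30 of its particle or particles. By Lemma 4.3(b) the supports are disjoint. The sum $B$ of all wells therefore satisfies $0\le B\le O(1)$, and both $\|\nabla B\|$ and the Lipschitz constant of $\nabla B$ are $\lesssim1$.

**Lemma 5.1.** The restriction of $B$ to any given ball of radius 2 can be determined with $\lesssim1$ questions.

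*proof.* Only the wells of travelers in the loss round and in the phases depend on $\pi$. Split the time range of the ball into $\lesssim1$ intervals, each inside one round, in which no particle moves more than 1.

For each interval in a phase and each type, Lemma 4.3(b) leaves at most one possible traveler whose well meets the ball. The questions about its old and new sites tell whether it is present. For an interval in the loss round at most one traveler matters, and the question about its site at stage 0 tells whether it fades. //

Let $\chi(s)$ increase from 0 to 1 on $[R/4,R/2]$, and let $\zeta(t)$ increase from 0 to 1 on $[3R,4R]$. Both are rescalings of a fixed smooth step. Put $\Theta(t)=\max(0,t-R)^2/4$ and

$$H_1=\chi\zeta h-(1-\chi)\Theta .$$

This function has three properties.

(5.3) $\partial_sH_1=\chi'\cdot(\zeta h+\Theta)\ge0$, because $\Theta\ge R^2$ for $t\ge3R$.

(5.4) $H_1=-\Theta(t)$ for $s\le R/4$.

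(5.5) $\nabla H_1=-\bar w_1(t)e_t$ on the support of the well (5.1).

For $t\ge4R$, (5.5) is (4.3). For $t<4R$ only the source is present, and $\bar w$, $h$ and $\nabla h$ vanish on its support. There we have either $t\le R$, so that $\Theta=\Theta'=0$, or $s>R/2$, so that $\chi=1$ nearby.

Let $\theta>0$ be a sufficiently small constant depending on $n$. Choose $0<\kappa\le\theta$ with $1/\kappa\lesssim1$ such that $\kappa|\partial_tB|\le\theta$ for every light $\pi$. With $\xi=w-(t-s)e_1$, define

$$H=H_1+\kappa\big(s+\theta\sqrt{1+\|\xi\|^2}-B\big),\qquad\alpha=\nabla H+w_1e_t.\tag{5.6}$$

Put $\eta=\kappa\theta^2$. We call $u\in X$ *critical* if, for each coordinate $i$,

- $\alpha_i(u)>\eta$ only when $u_i$ is within $\eta$ of its lower bound, and
- $\alpha_i(u)<-\eta$ only when $u_i$ is within $\eta$ of its upper bound.

**Lemma 5.2.** Every critical point lies in the support of the fading well, and hence determines $a^*$.

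*proof.* Let $u$ be critical. The constants below do not depend on $\theta$ or $J$.

Suppose first that $s\le\eta$. Near $u$ we have $B=\varphi(s-t)\beta(\xi)$, the well of the source. By (5.4), the $w$-part of $\alpha$ is $\kappa\lambda\xi$ for a scalar

$$\lambda\ge\theta/\sqrt{1+\|\xi\|^2}.$$

If $\xi_i>0$, then $w_i$ is far from its lower bound. If $\xi_i<0$, it is far from its upper bound. Hence $\lambda|\xi_i|\le\theta^2$ for all $i$, which gives $\|\xi\|=O(\theta)$. Consequently

$$\alpha_t=w_1-\Theta'(t)+O(\theta)\ge t/2-O(\theta),$$

and criticality forces $t=O(\theta)$. But then

$$\alpha_s=\kappa\big(1-\varphi'(s-t)\beta(\xi)+O(\theta)\big)<-\kappa .$$

This is impossible, because $s$ is far from its upper bound.

Therefore $s>\eta$ and $\alpha_s\le\eta$. By (5.3), $\partial_sB\ge1-O(\theta)$. So $u$ lies in the support of a well (5.1), and is not within $\eta$ of any face of $X$ except possibly $t=0$. By (5.5) and criticality,

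$$\partial_sB=1+O(\theta),\qquad\|\nabla_wB\|=O(\theta).$$

Let $\xi'=w-\bar w-\psi e_1$. We have $\partial_sB=A\,\partial_s\Phi\,\beta(\xi')-\partial_s\psi\,\partial_{w_1}B$ and $|\partial_s\psi|\le1$. Thus

$$A\,\partial_s\Phi\,\beta(\xi')=1+O(\theta).\tag{5.7}$$

The three factors are bounded above by constants, so each is bounded below by a positive constant. So is $\Phi$, because a nonnegative function on the line with bounded second derivative satisfies $(\partial_s\Phi)^2=O(\Phi)$. Since

$$\|\nabla_wB\|=4A\Phi\sqrt{\beta(\xi')}\,\|\xi'\|,$$

we obtain $\|\xi'\|=O(\theta)$. Now (5.5) gives

$$\alpha_t=w_1-\bar w_1+O(\theta)=\psi+O(\theta).$$

If $t>\eta$, then $|\alpha_t|\le\eta$ and so $|\psi|=O(\theta)$. If $t\le\eta$, the well is that of the source and $\psi=t-s<0$, while $\alpha_t\ge-\eta$. Again $|\psi|=O(\theta)$. Unless the well is the fading one, (5.2) makes the left side of (5.7) at least $4-O(\theta)$, a contradiction.

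Finally, the positions of the travelers in the loss round do not depend on $\pi$ and are at least 100 apart. So $u$ identifies the fading traveler. //

## 6. The Lower Bound

Let $H_0=H+\kappa B$, which does not depend on $\pi$. Choose a positive integer $L\lesssim1$ that is a Lipschitz constant on $X$ for $\nabla H_0$, and for $\nabla H$ for every light $\pi$. Put $\omega=1/(2L)$ and

$$g=\|u\|^2/2+\omega H,\qquad g_0=\|u\|^2/2+\omega H_0,\qquad p(u)=u-\omega w_1e_t.$$

On $X$ both $g$ and $g_0$ are $1/2$-strongly convex and have $3/2$-Lipschitz gradients. Moreover $|g|=O(R^2)$, $\|\nabla g\|=O(R)$ and

$$\nabla g-p=\omega\alpha .$$

Let $\mu=M^{-2}$, and let $\Gamma$ be the set of points of $X$ whose coordinates are multiples of $\mu$. Let $\hat g(u)$ be $g(u)$ rounded up to a multiple of $\mu$. Take an integer $\bar g=O(R^2)$ larger than all these values for all light $\pi$. Writing $x=(u,x_n)$, define

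$$\Omega_\pi=\operatorname{conv}\big(\{(u,\hat g(u)):u\in\Gamma\}\cup(X\times\{\bar g\})\big),\qquad f(u,x_n)=(-p(u),1).\tag{6.1}$$

The function $f$ is affine and does not depend on $\pi$. We normalize these data at the end.

**Lemma 6.1.** Let $J$ be large and $\varepsilon_0=\omega^2\eta^2/10$. If $(u,x_n)$ is an $\varepsilon_0$-stationary point of (6.1), then $u$ is critical.

*proof.* By convexity $x_n\ge g(u)$. For any $u'\in X$, applying (1.1) at a grid point nearest to $u'$ gives

$$g(u)-g(u')+p(u)\cdot(u'-u)\le\varepsilon_0+O(R\mu)\le2\varepsilon_0 .$$

The left side is at least $-\omega\alpha(u)\cdot(u'-u)-\frac34\|u'-u\|^2$. If $u$ were not critical, we could move an offending coordinate by $\omega\eta$ against the sign of $\alpha_i$ and stay in $X$. This would make the left side at least $\omega^2\eta^2/4>2\varepsilon_0$. //

**Lemma 6.2.** A strong call on $\Omega_\pi$ can be answered with $\lesssim1$ questions.

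*proof.* If $q_n\le0$, a corner of $X\times\{\bar g\}$ is optimum. Neither this corner nor its dual cone depends on $\pi$.

Otherwise scale $q$ to the form $(-y,1)$. Let $u^0(y)$ minimize $g_0(u)-y\cdot u$ over $X$. This point is known without any question. The smallest face of $X$ containing $u^0(y)$ has a grid point within $O(\mu)$ of it, where the value of this function is within $O(\mu^2)$ of the minimum. Also $|\hat g-g_0|=O(\theta+\mu)$. By strong convexity,

(6.2) every minimizer of $\hat g(u)-y\cdot u$ over $\Gamma$ lies within $1/2$ of $u^0(y)$.

Use Lemma 5.1 to learn $\hat g$ on the ball of radius 2 about $u^0(y)$. Return $(\hat u,\hat g(\hat u))$ for the lexicographically first minimizer $\hat u$. This point is a vertex.

By (6.2), this vertex is optimum for another objective $(-y',1)$ exactly when $u^0(y')$ is within $1/2$ of $\hat u$ and no grid point within $1/2$ of $u^0(y')$ is better. The values already learned decide this for every $y'$. The set of objectives for which the vertex is optimum is a full dimensional closed convex cone in $\{q_n\ge0\}$, so it is the closure of its part with $q_n>0$. Hence the dual cone is determined too. //

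**Theorem 6.3.** For each $n\ge5$ there is a constant $C$ such that the following holds for all small $\varepsilon>0$. Suppose a randomized algorithm makes at most $T$ strong calls and finds an $\varepsilon$-stationary point with probability at least $1/2$ whenever $\Omega$ is a polytope in the unit ball, $\|D\|\le1$ and $\|c\|\le1$. Then

$$T\ge\varepsilon^{-(n-2)/2}\exp\big(-C\sqrt{\log(1/\varepsilon)}\big).$$

This remains true if $f$ is a single function depending only on $n$ and $\varepsilon$, and the vertices of $\Omega$ are rational with $O(\log(1/\varepsilon))$ bits.

*proof.* Take an integer $R'$ equal to a sufficiently large constant times $R$. Divide $u$ by $R'$ and $x_n$ by $R'^2$, and use the function $(-p(u),1)/2$ in the new coordinates. The instances (6.1) are then normalized. Since $p$ is linear, all gaps are divided by $2R'^2$. The vertices have $O(J^2)$ bits, and

$$\varepsilon_0/(2R'^2)\ge M^{-2}K^{-C'}=2^{-2J^2-C'J}$$

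for a constant $C'$. Choose the largest $J$ for which the right side is at least $\varepsilon$. Then

$$J=O(\sqrt{\log(1/\varepsilon)}),\qquad M\ge\varepsilon^{-1/2}2^{-O(J)}.$$

Run the algorithm for a uniformly random $\pi$, answering its calls by Lemma 6.2. Stop if any answer to a question lists more than $K$ travelers. This procedure asks $\lesssim T$ questions. By Lemmas 6.1 and 5.2 and the first part of Lemma 4.1, with probability at least $0.45$ the permutation is light and the output determines $a^*$. The same holds for some fixed choice of the random bits of the algorithm.

By the second part of Lemma 4.1, $N/(8K)\lesssim T$. Hence $T\ge M^{n-2}2^{-O(J)}$, which is the bound claimed. //

Theorems 3.3 and 6.3 together show that the worst case number of calls is $\varepsilon^{-(n-2)/2+o(1)}$ for every fixed $n\ge5$.

## 7. Remarks

(i) The algorithm of [16] uses the constraints active at the vertices it generates, and solves linear programs over faces of $\Omega$. For an irredundant description of $\Omega$, a strong call supplies the former. Minimizing $q'\cdot x$ over the face on which $q\cdot x$ is least is a call with $q+\tau q'$ for small $\tau>0$, and one $\tau$ serves for the whole finite family (6.1). So Theorem 6.3 covers that algorithm, and any other that learns about $\Omega$ only through these operations.

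(ii) An exact stationary point is $\varepsilon$-stationary. Hence, for fixed $n\ge5$, finding one on polytopes whose vertices have $\ell$ bits requires a number of strong calls exponential in $\ell$.

(iii) The matrix in (6.1) is diagonal and negative semidefinite except for the single entry $\omega$. Without that entry, $f$ is the gradient of a concave function. Replacing $x$ by the answer to the call $q=f(x)$ then lowers that function by at least $\operatorname{gap}(x)$, so $O(1/\varepsilon)$ calls suffice. One asymmetric entry therefore raises the exponent from at most 1 to $(n-2)/2$.

(iv) We do not know the exponent for $n=3$ and $n=4$. Our construction needs one coordinate for time, two for twisting and one for the height, in addition to $x_n$.

For deterministic algorithms a power of $1/\varepsilon$ is nevertheless necessary in these dimensions. Vavasis [15] showed that finding an $\eta$-approximate Kuhn-Tucker point of a function $H$ with 1-Lipschitz gradient on the unit square takes at least a constant times $\eta^{-1/2}$ evaluations of $H$ and $\nabla H$. We may assume that $H(0)=0$ and $\|\nabla H\|=O(1)$, since otherwise one partial derivative has constant sign and bisection on a side of the square suffices.

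Form (6.1) with $X$ the square, $\omega=1/2$, $p(u)=u$, a grid of mesh of order $\varepsilon$ and no rounding. An ordinary call is answered by $O(\log(1/\varepsilon))$ projected gradient steps on a strongly convex function, followed by $O(1)$ evaluations at nearby grid points. By the proof of Lemma 6.1, an $\varepsilon$-stationary point yields an $O(\sqrt\varepsilon)$-approximate Kuhn-Tucker point. So at least a constant times $\varepsilon^{-1/4}/\log(1/\varepsilon)$ calls are needed for $n=3$, and hence for $n=4$. With Theorem 3.3, this makes $n=2$ the last dimension in which polylogarithmically many calls suffice deterministically.

(v) Theorem 3.3 bounds calls only. We make no claim about the arithmetic needed to compute degrees and zeros between calls.
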